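# Non-Additivity and Multi-Letter Limits for the Primary Secrecy Capacity of the Cognitive Radio Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a Cognitive Radio Channel (CRC), a cognitive transmitter that knows the primary message can help to hide it from the cognitive receiver. Farsani and Ebrahimpour bounded the secrecy rates of this channel when the primary encoder is deterministic. This paper studies how far such bounds can be improved for the *primary secrecy capacity*, the largest secret rate of the primary message, over finite alphabets. This capacity is shown not to be additive. For infinitely many $m$, there are channels whose capacities sum to $O(\log^3 m)$ bits, while their parallel combination carries $m$ secret bits. Every outer bound that adds over parallel channels is therefore superpolynomially loose on some channels. A new converse is then considered for CRCs whose cognitive receiver is the less noisy one given the primary input. For these channels, coding over long blocks recovers at most half of the gap between the single-letter masking rate and the logarithm of the primary alphabet size. The fraction one half is optimal, even against $k$-letter masking for any fixed $k$. Finally, additivity is shown to fail by an unbounded factor also when both transmitters have private randomness.**

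***Keywords*-Cognitive Radio Channel; Secrecy Capacity; Non-Additivity; Shannon Capacity of Graphs.**

## I. INTRODUCTION

A cognitive radio shares the spectrum of a licensed user and may assist that user in return. In the model of Devroye, Mitran and Tarokh [2], the cognitive transmitter knows the primary message in advance. Without secrecy constraints, the capacity region of this Cognitive Radio Channel (CRC) is known in several regimes, including weak interference [3].

Sharing the spectrum also exposes the primary message to the cognitive receiver. If the two transmitters formed one stochastic encoder, hiding that message would be the wiretap problem of Wyner [4] and Csiszár and Körner [5], whose capacity is single-letter and additive over parallel channels. Single-letter regions are also known for a cognitive model in which both receivers decode the primary message [6], [7]. Farsani and Ebrahimpour [1] treated the CRC with two confidential messages and a deterministic primary encoder. They gave general inner and outer bounds, matched them in special cases, and proposed the case of two stochastic encoders for further study. In their scheme the secret part of the primary message is carried by the cognitive transmitter. Later work on primary secrecy gives bounds under coexistence constraints [8]. To our knowledge, it was not known whether the primary secrecy capacity is additive, or how much multi-letter coding can gain.

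Such questions have a long history elsewhere. The private capacity of quantum channels is not additive [9], [10], and private information can keep growing with the number of channel uses [11]; see also [12]. Classical secrecy capacity can be non-additive against an arbitrarily varying jammer [13]. For interference channels, two-letter inputs can beat the Han–Kobayashi region [14]. The Shannon capacity of graphs [15] is far from multiplicative [16], [17], and is poorly approximated by any fixed number of graph powers [18].

In this paper we show that effects of this kind occur for one confidential message over a fixed classical memoryless CRC, under vanishing average error and weak secrecy. To each graph $G$ on $q\ge4$ vertices we attach a CRC whose primary secrecy capacity is at most $\log\Theta(G)+\log\log q+4$, where $\Theta(G)$ is the Shannon capacity. We also give a scheme in which the cognitive transmitter spreads artificial noise over several such channels. Together these yield, for example, five channels whose capacities sum to less than 333 bits and which carry 2309 secret bits when used in parallel. A variant proves non-additivity for two stochastic encoders.

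We also determine the worst case of the multi-letter gain for conditionally less-noisy CRCs. This class contains the less-noisy channels of [1], and on it the inner bound of [1] gives the primary message no secrecy. Let $C$ be the primary secrecy capacity, and let $C_k$ be the best rate obtained by making $k$ primary symbols independent of the eavesdropper's $k$ outputs. We prove that over this class, for every $k$,

$$\sup\frac{C-C_k}{\log|\mathcal X_2|}=\frac12 ,$$

where $\mathcal X_2$ is the primary input alphabet. The other alphabets in our examples are much larger than $\mathcal X_2$.

The graphs we use are adaptations of those of Alon [17] and of Alon and Lubetzky [18], [19]. The new ingredients are the channel, the coding scheme and the converses.

Section II contains the definitions and Section III the results. The longer proofs follow the conclusion, in the Appendix.

## II. Preliminaries and Definitions

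Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. To avoid double subscripts, we write $A,X,Z,Y,M$ for the variables $X_1,X_2,Y_1,Y_2,M_2$ of [1].

Graphs are finite and simple. The set of neighbors of $x$ is $\Gamma(x)$, and $x\simeq x'$ means that $x$ and $x'$ are equal or adjacent. In the strong product $G_1\boxtimes\dots\boxtimes G_n$, two words satisfy $x\simeq x'$ when $x_i\simeq x_i'$ for all $i$. The independence number is $\alpha(G)$, and $\Theta(G)=\sup_n\alpha(G^{\boxtimes n})^{1/n}$.

***Definition 1:*** A CRC is a memoryless channel $W(z,y|a,x)$ with finite alphabets. Here $A$ is the cognitive input, $X\in\mathcal X$ the primary input, $Z$ the cognitive output and $Y$ the primary output. Independent channels used in parallel form the CRC $W_1\otimes\dots\otimes W_s$.

In a code of length $n$, the message $M$ is uniform, $X^n$ is a deterministic function of $M$, and $A^n$ is a random function of $M$. The message is decoded from $Y^n$.

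***Definition 2:*** The *primary secrecy capacity* $C(W)$ is the supremum of $\liminf H(M)/n$ over sequences of codes with vanishing error probability and $I(M;Z^n)=o(n)$.

This is the largest $R_2$ in the secrecy capacity region of [1, Def. 4], since the cognitive message can be counted as local randomness of the cognitive encoder.

A deterministic primary encoder must hide its whole codeword. This suggests the following rates, named by analogy with state masking [20].

***Definition 3:*** The *$k$-letter masking rate* is

$$C_k(W)=\frac1k\max\left\{I(X^k;Y^k):\ P_{A^kX^k}\text{ such that }I(X^k;Z^k)=0\right\}.\tag{1}$$

Product inputs give $C_1\le C_k$. Also $C_k\le C$. Indeed, let the primary transmitter use an ordinary code for the channel $P_{Y^k|X^k}$, and let the cognitive transmitter draw each block independently from $P_{A^k|X^k}$. Then the law of $Z^n$ does not depend on the message.

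***Definition 4:*** A CRC is *conditionally less-noisy* if

$$I(U;Y|X)\le I(U;Z|X)\qquad\text{for all }P_{UAX}.\tag{2}$$

It is *conditionally degraded* if $A\to(X,Z)\to Y$ is a Markov chain, which implies (2).

Under (2), a wiretap auxiliary adds nothing to $C_1$, because $I(X;Z)=0$ implies $I(U,X;Y)-I(U,X;Z)\le I(X;Y)$.

We use (2) through the usual replacement rule for less-noisy channels (cf. [21]). Let $D,E,S$ be collections drawn from the message, the inputs, and the outputs at times other than $i$, with $X_i$ included in $S$. Applying (2) for each value of $(E,S)$ gives

$$I(D;Y_i,E|S)\le I(D;Z_i,E|S).\tag{3}$$

Using (3) at every time gives $I(M;Y^n|X^n)\le I(M;Z^n|X^n)\le I(M;Z^n)$. By Fano's inequality, the codes of Definition 2 over a conditionally less-noisy CRC therefore satisfy

$$H(M)\le I(X^n;Y^n)+o(n),\qquad I(X^n;Z^n)=o(n).\tag{4}$$

In particular, $C\le\log|\mathcal X|$ for these channels.

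## III. Main Results

Our first result limits what long blocks can gain.

***Theorem 1)*** *Every conditionally less-noisy CRC satisfies*

$$C(W)\le\tfrac12\left(C_1(W)+\log|\mathcal X|\right).\tag{5}$$

The proof is given in the Appendix. It shows that any gain over $C_1$ is paid for by an equal amount of redundancy in the primary codebook. Since $C_1\le C_k$, the bound also holds with $C_k$ in place of $C_1$.

All our examples are built from the following channel. Let $G$ be a graph on a set $\mathcal V$ of $q\ge4$ vertices, let $\ell\ge3$ be an integer, and let $0<p\le1/2$. The primary input is a vertex. The signals $A,Z,Y$ are arrays in $\mathbb Z_\ell^{\mathcal V}$, with one cell for each vertex. The *graph channel* $W_G$ is

$$Z=A+N\,\mathbf 1_{\Gamma(X)},\qquad Y=Z+e_X .\tag{6}$$

Here $N\in\{0,1\}^{\mathcal V}$ has independent Bernoulli($p$) entries, the product is taken cell by cell, and $e_x$ is the indicator of cell $x$. Thus the input $x$ adds noise to the cells of its neighbors at both receivers, and marks its own cell at the primary receiver only. The channel is conditionally degraded. Unless stated otherwise, $p=1/\log q$.

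***Theorem 2)*** *For every graph $G$ on $q\ge4$ vertices, with $p=1/\log q$ and any $\ell\ge3$,*

$$C(W_G)\le\log\Theta(G)+\log\log q+4.\tag{7}$$

*Proof of Theorem 2)* The proof is in the Appendix, and its idea is as follows. By secrecy, $Z^n$ could have been produced by many codewords besides the true one. We select such a codeword that is equal or adjacent to the true one at every time. Revealing it costs at most $n\log\Theta(G)+o(n)$ bits. Wherever the two codewords differ, the noise of the selected codeword covers the marked cell, and the mark then conveys only $\log\log q+O(1)$ bits. ■

We next give the coding scheme.

***Theorem 3)*** *Let $G_1,\dots,G_r$ be graphs on $\mathcal V$, let $\ell\ge2r$, and let $p\in(0,1/2]$ be common to the $r$ channels. Suppose there are injective maps $\varphi_i:[Q]\to\mathcal V$ such that, for all $u\ne u'$, the vertices $\varphi_i(u)$ and $\varphi_i(u')$ are non-adjacent in $G_i$ for at least one $i$. Then one use of $W_{G_1}\otimes\dots\otimes W_{G_r}$ conveys one of $Q$ messages with zero error and zero leakage.*

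*Proof of Theorem 3)* For arrays $\mathbf a=(a_1,\dots,a_r)$, define

$$\Sigma_u(\mathbf a)=\sum_{i=1}^r a_i(\varphi_i(u))\pmod\ell,\qquad u\in[Q].$$

Different $u$ involve disjoint sets of cells. Hence $\Sigma=(\Sigma_u)_u$ is a homomorphism onto $\mathbb Z_\ell^Q$.

To send the message $v$, the primary transmitter puts $X_i=\varphi_i(v)$. Let $c_u$ be the number of indices $i$ for which $\varphi_i(u)$ is adjacent to $\varphi_i(v)$ in $G_i$. Then $c_v=0$, and $c_u\le r-1$ for all $u$. The cognitive transmitter draws independent variables $D_u\sim\mathrm{Bin}(r-1-c_u,p)$, and sends $\mathbf A$ chosen uniformly subject to $\Sigma(\mathbf A)=(D_u)_u$.

The channels add $c_u$ independent Bernoulli variables to the $u$-th sum. So the variables $\Sigma_u(\mathbf Z)$ are independent and $\mathrm{Bin}(r-1,p)$. Given $(D_u)_u$ and the noise, $\mathbf Z$ is uniform on the corresponding fiber of $\Sigma$. The law of $\mathbf Z$ is therefore the same for all $v$.

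At the primary receiver, $\Sigma_u(\mathbf Y)=\Sigma_u(\mathbf Z)+r\,\mathbf 1\{u=v\}$. This lies in $\{r,\dots,2r-1\}$ for $u=v$ and in $\{0,\dots,r-1\}$ otherwise, which identifies $v$. ■

With $r=1$, Theorem 3 gives $C(W_G)\ge\log\alpha(G)$. Two extreme graphs already show that each bound of [1] can be far from the capacity.

***Corollary 1)*** *For every graph $G$ on $q\ge4$ vertices, the inner bound of [1, Th. 4] gives the primary message secrecy rate zero over $W_G$, and the outer bound of [1, Th. 1] allows the rate $\log q-\log\log q$. However, $C(W_G)=\log q$ if $G$ has no edges, and $C(W_G)\le\log\log q+4$ if $G$ is complete.*

*Proof of Corollary 1)* By (2), the bound on $R_{e,2}$ in [1, Th. 4] is zero.

In the outer bound, take $V=X$ and the other two auxiliaries constant. It then contains $(0,R,0,R)$ for $R=[I(X;Y)-I(X;Z)]_+$. Let $X$ be uniform. Given $X=x$, let $A$ equal 1 at $x$, equal 0 on $\Gamma(x)$, and be independent Bernoulli($p$) elsewhere. Then $x$ is the only cell where $Y$ equals 2, so $I(X;Y)=\log q$. Also, $Z$ has the law of $N$ conditioned on $N(x)=1$, so $I(X;Z)\le\log(1/p)=\log\log q$.

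The last claims follow from (4) and Theorems 2 and 3. ■

We now show that the capacity is not additive.

***Theorem 4)*** *Let $\pi_1,\dots,\pi_s$ be distinct primes, $s\ge2$, and put $m=\pi_1\cdots\pi_s-1$. There are conditionally degraded CRCs $W_1,\dots,W_s$, each with $|\mathcal X|=2^m$, such that*

$$C(W_i)\le\pi_i\log(m+1)+4,\qquad C(W_1\otimes\dots\otimes W_s)\ge m.\tag{8}$$

*Proof of Theorem 4)* We use modular distance graphs, in the manner of Frankl and Wilson [22] and of [17], [19]. Let $\mathcal V=\{0,1\}^m$. Join distinct $u,v$ in $G_i$ when $\pi_i$ divides their Hamming distance $d_H(u,v)$. Put $W_i=W_{G_i}$ with $\ell=2s$.

A distance between 1 and $m$ is not divisible by all the primes. Theorem 3, with every $\varphi_i$ the same enumeration of $\mathcal V$, gives the second inequality.

For the first we use the rank bound of Haemers [16]. Over the field with $\pi_i$ elements, the matrix $\Lambda(u,v)=1-d_H(u,v)^{\pi_i-1}$ equals 1 if $u\simeq v$ and 0 otherwise. Hence $\Lambda^{\otimes n}$ restricts to the identity on each independent set of $G_i^{\boxtimes n}$, and $\Theta(G_i)\le\operatorname{rank}\Lambda$. For fixed $v$, the distance $d_H(u,v)$ is affine in $u$. Each column is thus a polynomial in $u$ of degree at most $\pi_i-1$, so

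$$\log\Theta(G_i)\le(\pi_i-1)\log(m+1).\tag{9}$$

Theorem 2 with $\log q=m$ completes the proof. ■

***Remark 1:*** Two consecutive primes give two channels of capacity $O(\sqrt m\log m)$ whose combination carries $m$ bits. For the first $s$ primes, Chebyshev's estimate gives $\pi_s=O(\log m)$, and $s\le\log(m+1)$. Each capacity is then $O(\log^2m)$, and their sum is $O(\log^3m)$. The primes $2,3,5,7,11$ give the example in the Introduction.

Call a function $B$ of the channel a *tensorizing bound* if $C(W_1\otimes\dots\otimes W_s)\le\sum_iB(W_i)$ for every finite list of conditionally degraded CRCs. A converse yields such a bound whenever it splits the rate into one-letter terms without using that the channel is the same at all times. The derivation of the equivocation constraints in [1] is of this kind.

***Corollary 2)*** *For every tensorizing bound $B$ and infinitely many $m$, there is a conditionally degraded CRC with $C(W)=O(\log^2m)$ and $B(W)\ge m/\log(m+1)$.*

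*Proof of Corollary 2)* Take the first $s$ primes in Theorem 4. Some $i$ has $B(W_i)\ge m/s$, and Remark 1 applies. ■

We turn to inner bounds. For the next family, the masking rates are determined up to lower-order terms.

***Theorem 5)*** *Fix integers $2\le r\le\nu$ and put $d=\binom{\nu-1}{r-1}$. For all large $q$ there is a conditionally degraded CRC with $|\mathcal X|=\nu q^d$ such that, for $1\le k\le\nu$,*

$$\frac1k\binom kr\log q\ \le\ C_k\ \le\ \frac1k\binom kr\log q+O(\log\log q).\tag{10}$$

*The implied constant depends only on $r$ and $\nu$, and $\binom kr=0$ for $k<r$.*

The proof is given in the Appendix.

***Remark 2:*** For $r=2$, each further letter up to the $\nu$-th raises the rate by $\frac12\log q+O(\log\log q)$. Theorem 1 and the inequality $C\ge C_\nu$ then give the capacity itself:

$$C=\tfrac12\log|\mathcal X|+O(\log\log|\mathcal X|).$$

***Corollary 3)*** *Fix $k\ge1$ and $\epsilon>0$.*

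1. *For every $c\in[0,1]$ there is a conditionally degraded CRC with $|\mathcal X|\ge2$,*
$$C_k\le(c+\epsilon)\log|\mathcal X|\qquad\text{and}\qquad C\ge\left(\tfrac{1+c}{2}-\epsilon\right)\log|\mathcal X| .$$
*In particular, the supremum of $(C-C_k)/\log|\mathcal X|$ over conditionally less-noisy CRCs with $|\mathcal X|\ge2$ is exactly $1/2$.*
2. *There is a conditionally degraded CRC with $C_1,\dots,C_k\le\epsilon$ and $C\ge1/\epsilon$.*

*Proof of Corollary 3)* For part 1, take $r=2$ and $\nu>k$ in Theorem 5. As $q\to\infty$,

$$\frac{C_k}{\log|\mathcal X|}\to\frac{k-1}{2(\nu-1)},\qquad\frac{C_\nu}{\log|\mathcal X|}\to\frac12 .$$

Large $\nu$ settles the case $c=0$. Together with Theorem 1, it gives the supremum.

For general $c$, add a noiseless link with alphabet $\mathcal X_0$ from the primary transmitter to its receiver, unseen at $Z$. This raises $\log|\mathcal X|$ and each $C_j$ by exactly $\log|\mathcal X_0|$. For the upper estimate, condition on the link inputs, which preserves the independence required in (1). Now choose $\mathcal X_0$ so that its share of $\log|\mathcal X|$ is close to $c$.

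For part 2, take $r=\nu=k+1$. Then $C_j=O(\log\log q)$ for $j\le k$, and $C_{k+1}\ge(\log q)/(k+1)$. Pass $Y$ through a memoryless erasure channel that keeps it with probability $\rho=(\log\log q)^{-2}$. The new capacity is at least $\rho^{k+1}(\log q)/(k+1)$, which tends to infinity.

Let $X^j$ be independent of $Z^j$, where $j\le k$, and let $b$ be a nonempty set of unerased times. Conditional degradedness gives $I(X^j;Y_b)=I(X_b;Y_b)\le|b|\,C_{|b|}$. Averaging over $b$ bounds the new $j$-letter rate by $\rho\max_{i\le k}C_i$, which tends to zero. ■

So far the primary encoder has been deterministic. We finally consider the extension proposed in [1]. Let $\widetilde C(W)$ be defined as in Definition 2, except that $X^n$ and $A^n$ are both random and are conditionally independent given $M$.

***Theorem 6)*** *With $\pi_i$ and $m$ as in Theorem 4, there are conditionally degraded CRCs $W_1',\dots,W_s'$ such that*

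$$\widetilde C(W_i')\le2\pi_i\log(m+1)+4\sqrt m+4,\qquad\widetilde C(W_1'\otimes\dots\otimes W_s')\ge m.\tag{11}$$

*In particular, with private randomness at both transmitters, two channels of capacity $O(\sqrt m\log m)$ can jointly carry $m$ secret bits.*

*Proof of Theorem 6)* We modify (6) so that the mark appears only when both transmitters name the same vertex. The details are in the Appendix. ■

## Conclusion

We have shown that the primary secrecy capacity of the CRC is not additive, whether the primary encoder is deterministic or privately randomized. For the deterministic encoder, no tensorizing outer bound is within a polynomial of the capacity on all channels, and no masking rate of fixed length is within a constant factor. For conditionally less-noisy channels, the worst-case loss of $k$-letter masking is exactly one half of $\log|\mathcal X|$, for every $k$.

We do not know whether a bound like (5) holds outside that class, or whether $C=\sup_kC_k$ throughout it. It would also be useful to find examples with small alphabets.

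## Appendix

***Proof of Theorem 1)*** Consider a sequence of codes as in Definition 2. Put

$$L_i=I(X_i;Z^n|X^{i-1}),\qquad L=\sum_iL_i=I(X^n;Z^n),\qquad S_i=(X^{i-1},Z^{i-1},Z_{i+1}^n).$$

By the chain rule,

$$I(X_i;Z^{i-1},Z_{i+1}^n|X^{i-1})+I(X_i;Z_i|S_i)=L_i.\tag{A~1}$$

Define $\Phi_i=I(X^i;Y^i,Z_{i+1}^n)$, so that $\Phi_0=0$ and $\Phi_n=I(X^n;Y^n)$. We have

$$\Phi_i=I(X_i;Y^i,Z_{i+1}^n)+I(X^{i-1};Y^i,Z_{i+1}^n|X_i).$$

For the first term,

$$\begin{aligned}I(X_i;Y^i,Z_{i+1}^n)&\le I(X_i;X^{i-1})+I(X_i;Y^i,Z_{i+1}^n|X^{i-1})\\&\overset{(a)}\le I(X_i;X^{i-1})+I(X_i;Z^{i-1},Y_i,Z_{i+1}^n|X^{i-1})\\&\overset{(b)}\le I(X_i;X^{i-1})+L_i+I(X_i;Y_i|S_i),\end{aligned}$$

where (a) applies (3) at the times before $i$, and (b) uses (A~1). For the second term,

$$\begin{aligned}I(X^{i-1};Y^i,Z_{i+1}^n|X_i)&\overset{(c)}\le I(X^{i-1};Y^{i-1},Z_i^n|X_i)\le I(X^i;Y^{i-1},Z_i^n)\\&=\Phi_{i-1}+I(X_i;Y^{i-1},Z_i^n|X^{i-1})\overset{(d)}\le\Phi_{i-1}+L_i,\end{aligned}$$

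where (c) applies (3) at time $i$, and (d) applies it at the times before $i$.

Sum over $i$, and use

$$\sum_iI(X_i;X^{i-1})=\sum_iH(X_i)-H(X^n)\le n\log|\mathcal X|-I(X^n;Y^n).$$

This gives

$$2I(X^n;Y^n)\le n\log|\mathcal X|+2L+\sum_iI(X_i;Y_i|S_i).\tag{A~2}$$

Fix $\eta>0$. The laws $P_{AX}$ with $I(X;Y)\ge C_1+\eta$ form a compact set on which $I(X;Z)>0$. Hence there is a finite $\mu\ge0$ such that every $P_{AX}$ satisfies

$$I(X;Y)\le C_1+\eta+\mu I(X;Z).$$

Apply this for each value of $S_i$. By (A~1), the last sum in (A~2) is at most $n(C_1+\eta)+\mu L$. Now (4) gives $2C\le\log|\mathcal X|+C_1+\eta$, and $\eta$ is arbitrary. ■

***Proof of Theorem 2)*** We need two lemmas. The first is an entropic form of the Motzkin–Straus theorem [23]. That theorem states that nonnegative weights $w$ on the vertices of a graph $G$ satisfy

$$\sum_{x\simeq x'}w(x)w(x')\ge\frac{\left(\sum_xw(x)\right)^2}{\alpha(G)},$$

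where the sum on the left is over ordered pairs.

*Lemma 1) For every law $P$ on the vertices of a graph $G$, there are $X,X'$, both with law $P$, such that $X\simeq X'$ almost surely and $I(X;X')\le\log\alpha(G)$.*

*Proof of Lemma 1)* Passing to an induced subgraph, assume that $P$ has full support. Among couplings of $P$ with itself that are supported on $\{x\simeq x'\}$, let $P^*$ maximize the joint entropy. It is unique, and hence symmetric.

Some feasible coupling is positive on all allowed pairs: move a little mass from the diagonal to each edge, symmetrically. Since $-z\log z$ has infinite slope at zero, $P^*$ is also positive on these pairs. Lagrange multipliers give $P^*(x,x')=w_1(x)w_2(x')$ there. By symmetry, $P^*(x,x')=w(x)w(x')$ with $w=\sqrt{w_1w_2}$.

As $P^*$ has total mass one, the Motzkin–Straus theorem gives $(\sum_xw(x))^2\le\alpha(G)$. By Jensen's inequality,

$$I(X;X')=2\sum_xP(x)\log\frac{w(x)}{P(x)}\le2\log\sum_xw(x)\le\log\alpha(G).\qquad■$$

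*Lemma 2) Let $G_1,\dots,G_n$ be graphs on the same $q$ vertices, and let $0<p\le1/2$. Feed $W_{G_1}\otimes\dots\otimes W_{G_n}$ with arbitrary inputs $(A^n,X^n)$. Put $L=I(X^n;Z^n)$. Let $\alpha$ be the independence number of the subgraph of $G_1\boxtimes\dots\boxtimes G_n$ induced on the support of $X^n$. Then for every integer $t\ge1$ and every $\lambda>0$,*

$$\begin{aligned}I(X^n;Y^n)\le{}&\log\alpha+tL+n\left(\log\frac1p+2\right)\\&+\frac{\log q}{\lambda}\left[L+\frac{\log\alpha}{t}+n\log\left(1+p(2^\lambda-1)\right)\right].\end{aligned}\tag{A~3}$$

*Proof of Lemma 2)* We omit the superscript $n$. The proof uses conditionally independent copies, a device familiar from [24].

*Choice of a second codeword:* Let $Z^{(1)},\dots,Z^{(t)}$ be conditionally independent given $X$, each with law $P_{Z|X}$. Put $T_j=(Z^{(1)},\dots,Z^{(j)})$, with $T_0$ constant. Let $\sigma_j$ be the minimum of $I(X;X'|T_j)$ over all $X'$ such that $X\simeq X'$ and $(T_j,X')$ has the law of $(T_j,X)$.

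Lemma 1, applied for each value of $T_j$, gives $0\le\sigma_j\le\log\alpha$. So some $j<t$ has $\sigma_{j+1}-\sigma_j\le(\log\alpha)/t$. Put $T=T_j$, identify $Z$ with $Z^{(j+1)}$, and let $X'$ attain $\sigma_{j+1}$. We keep $Y_i=Z_i+e_{X_i}$, so the law of $(X,Y)$ is unchanged.

Conditional independence gives $I(X;T,Z)\le tL$ and $I(X;Z|T)\le L$. Hence

$$I(X;T,Z,X')\le tL+\log\alpha.\tag{A~4}$$

The same $X'$ is feasible for $\sigma_j$, so $I(X;X'|T)\ge\sigma_j$. Therefore

$$\begin{aligned}I(X;Z|T,X')&=I(X;Z|T)+I(X;X'|T,Z)-I(X;X'|T)\\&\le L+\frac{\log\alpha}{t}=:\delta.\end{aligned}\tag{A~5}$$

*Noise of the second codeword:* Draw $(A',N')$ from $P_{AN|XZ}(\cdot|X',Z)$, conditionally independently of $(T,X)$. Then $(T,X',Z,A',N')$ has the law of the original $(X,Z,A,N)$ with $T$ generated from $X$ alone. In particular, $N'$ has the i.i.d. law $P_N$ and is independent of $U=(T,X',A')$. Moreover,

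$$Z_i=A_i'+N_i'\,\mathbf 1_{\Gamma_i(X_i')},$$

where $\Gamma_i$ refers to $G_i$. Since $X\to(T,X',Z)\to(A',N')$ is a Markov chain, (A~4) and (A~5) give

$$I(X;U,N')\le tL+\log\alpha,\tag{A~6}$$

$$I(X;N')\le I(X;N'|U)\le I(X;A',N'|T,X')\le\delta.\tag{A~7}$$

*Absorbing the mark into the noise:* Define three variables at each time $i$:

- $K_i$ is $N_i'$ with cell $X_i$ set to 1;
- $F_i=X_i$ if $N_i'(X_i)=1$, and $F_i=*$ otherwise, where $e_*=0$;
- $J_i=\mathbf 1\{X_i=X_i'\}$.

Because $X_i\simeq X_i'$,

$$Y_i=A_i'+K_i\mathbf 1_{\Gamma_i(X_i')}+\begin{cases}e_{X_i'},&J_i=1,\\e_{F_i},&J_i=0.\end{cases}$$

Thus $Y$ is a function of $(U,K,F,J)$. Given $X$, the pair $(K,F)$ and the array $N'$ determine each other. Using also $H(N'|U)=H(N')$, we obtain

$$\begin{aligned}I(X;Y)&\le I(X;U)+H(K)+H(F)-H(N'|X,U)+n\\&=I(X;U,N')+H(K)-H(N')+H(F)+n.\end{aligned}\tag{A~8}$$

The array $K$ arises from $N'$ by changing at most $n$ zeros into ones, so $P_N(K)\ge p^nP_N(N')$. Hence

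$$H(K)\le\mathbb E[-\log P_N(K)]\le H(N')+n\log\frac1p.\tag{A~9}$$

Let $\xi=\sum_iN_i'(X_i)$. Then $H(F)\le n+\mathbb E[\xi]\log q$. If $X$ and $N'$ were independent, $\xi$ would be $\mathrm{Bin}(n,p)$. The variational formula for divergence therefore gives

$$\lambda\,\mathbb E[\xi]\le I(X;N')+n\log\left(1+p(2^\lambda-1)\right).\tag{A~10}$$

Substituting (A~6), (A~7), (A~9) and (A~10) into (A~8) proves (A~3). ■

Now take a sequence of codes for $W_G$. By (4), $L=o(n)$, and by definition $\log\alpha\le n\log\Theta(G)$. Apply Lemma 2 with $\lambda=1$ and $p=1/\log q$, and note that $(\log q)\log(1+p)\le\log e<2$. Divide by $n$, let $n\to\infty$, and then let $t\to\infty$. With (4), this gives (7). ■

***Proof of Theorem 5)*** Call the elements of $[\nu]$ *roles*. For each $r$-subset $f$ of $[\nu]$, color every pair of distinct elements of $[q]$ with a role in $f$. All colors are chosen uniformly and independently. For $\tau\in f$, let $G_{f,\tau}$ be the graph on $[q]$ whose edges are the pairs with $f$-color different from $\tau$.

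There are $h=\nu d$ labels $(f,\tau)$. A list of labels, possibly with repetitions, is *incomplete* if for each $f$ some label $(f,\tau)$ is absent. The next lemma follows the argument of Alon and Lubetzky [18, Sec. 2]. Graphs indexed by sets of roles have also been used recently to separate the independence numbers of graph powers [25].

*Lemma 3) For large $q$, the colorings can be chosen so that, for every incomplete list of length at most $h$, the strong product of its graphs has independence number at most $(h^2\kappa)^h$, where $\kappa=\lceil2hr^h\ln q\rceil+2$.*

*Proof of Lemma 3)* Fix such a list, and fix one absent role for each $f$. Consider $\kappa$ words of the product, no two of which share a symbol, even in different positions. Two of them are adjacent if, in each position, their pair of symbols has the absent color of the corresponding $f$. This has probability at least $r^{-h}$. Different pairs of words involve disjoint sets of symbol pairs, so these events are independent.

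By the union bound, the probability that some list admits $\kappa$ such words forming an independent set is at most

$$h^{h+1}q^{h\kappa}\exp\left(-r^{-h}\kappa(\kappa-1)/2\right)\le h^{h+1}\exp\left(-r^{-h}\kappa/2\right).$$

This tends to zero. Fix colorings for which no such words exist.

Let $\alpha_j$ be the largest independence number for an incomplete list of length $j\le h$, with $\alpha_0=1$. In an independent set, choose a maximal family of words with pairwise disjoint symbol sets. It uses at most $h\kappa$ symbols. Every word of the independent set has one of these symbols in one of its at most $h$ positions. The words with a given symbol in a given position form an independent set for the shorter list, which is again incomplete. Hence $\alpha_j\le h^2\kappa\,\alpha_{j-1}$. ■

*The channel:* List the $r$-sets containing $\tau$ as $f(\tau,1),\dots,f(\tau,d)$. Let $H_j$ be the graph on $[\nu]\times[q]$ that is the disjoint union of the graphs $G_{f(\tau,j),\tau}$ over $\tau\in[\nu]$. Take $W_{H_1}\otimes\dots\otimes W_{H_d}$ with $\ell=2r$ and $p=1/\log(\nu q)$. Restrict the primary alphabet to the tuples $((\tau,x_1),\dots,(\tau,x_d))$ with a common role $\tau$. Then $|\mathcal X|=\nu q^d$, and a channel use in role $\tau$ has one component for each label $(f,\tau)$.

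*Lower bound:* Use the roles $1,\dots,k$ in the $k$ channel uses. For each $r$-set $f\subseteq[k]$, apply Theorem 3 to the $r$ components labeled $(f,\tau)$, $\tau\in f$, with $Q=q$ and $\varphi_\tau(u)=(\tau,u)$. Its hypothesis holds because a pair with $f$-color $\tau$ is non-adjacent in $G_{f,\tau}$. Different sets $f$ use different components and carry independent messages. The remaining components receive constant inputs. Thus $kC_k\ge\binom kr\log q$.

*Upper bound:* Apply Lemma 2 to the $kd$ components, with $L=0$, $\lambda=1$ and $t\to\infty$. This gives

$$kC_k\le\log\alpha+kd\left(\log\log(\nu q)+4\right),\tag{A~11}$$

where $\alpha$ is the independence number of the graph induced on the allowed words.

Divide these words into $\nu^k$ classes by their sequence of roles. If role $\tau$ occurs $k_\tau$ times, the class induces a strong product in which $G_{f,\tau}$ occurs $k_\tau$ times. For each $f$, choose $\tau\in f$ with the least $k_\tau$, and delete all factors labeled $(f,\tau)$. The remaining list is incomplete and has length at most $kd\le h$. The number of deleted factors is

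$$\sum_f\min_{\tau\in f}k_\tau\le\sum_f\prod_{\tau\in f}k_\tau\le\binom kr,$$

since the middle sum counts the sets of $r$ channel uses with distinct roles. Restoring one factor multiplies the independence number by at most $q$. By Lemma 3,

$$\alpha\le\nu^k\,q^{\binom kr}\,(h^2\kappa)^h.$$

As $\kappa=O(\log q)$, substitution in (A~11) proves (10). ■

***Proof of Theorem 6)*** Let $G=G_i$ be the graph from Theorem 4, so that $\log q=m$. Put $\theta=\log\Theta(G)$, $\lambda=\sqrt m$, $p=2^{-\lambda}$ and $\ell=2s$. In the channel $W_i'$, the cognitive input is a pair $(A,\hat X)$ with $\hat X\in\mathcal V$, and

$$Z=A+N\,\mathbf 1_{\Gamma(\hat X)},\qquad Y=Z+\mathbf 1\{\hat X=X\}\,e_X.\tag{A~12}$$

To make the channel conditionally degraded, both receivers also observe the bit $\mathbf 1\{\hat X=X\}$.

With a deterministic primary encoder, the cognitive transmitter can set $\hat X=X$. The extra bit is then constant and the channel is (6). Theorem 3 gives the second inequality of (11).

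For the converse, consider a sequence of codes with two stochastic encoders. The arrays $Z^n$ in (A~12) depend only on the cognitive inputs and the noise. So $X^n\to M\to Z^n$ is a Markov chain, and $I(M,X^n;Z^n)=I(M;Z^n)=o(n)$.

Let $E=\{j:\hat X_j=X_j\}$ and $S=(E,Z_{E^c})$. Since $H(E)\le n$, the chain rule gives

$$\begin{aligned}&I(M,X^n;S)+I(X_E;Z_E|S)+I(M,X^n;Z_E|S,X_E)\\&\qquad=I(M,X^n;E,Z^n)\le n+o(n).\end{aligned}\tag{A~13}$$

The primary receiver's observation is a function of $(S,Y_E)$, and $Y_E$ is a function of $(X_E,Z_E)$. By Fano's inequality and (A~13),

$$\begin{aligned}H(M)&\le I(M,X^n;S)+I(X_E;Y_E|S)+I(M,X^n;Z_E|S,X_E)+o(n)\\&\le I(X_E;Y_E|S)+n+o(n).\end{aligned}\tag{A~14}$$

Given any value of $S$, the noise at the times in $E$ is still i.i.d. and independent of the inputs. These times therefore form $|E|\le n$ uses of (6), and Lemma 2 applies with $\log\alpha\le n\theta$. Its bound is affine in the leakage, whose average $I(X_E;Z_E|S)$ is at most $n+o(n)$ by (A~13).

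Choose $t=\lfloor\theta\rfloor+1$. We have $(\log q)/\lambda=\lambda$ and $\log(1+p(2^\lambda-1))\le1$. Then (A~14) gives

$$\widetilde C(W_i')\le1+\theta+t+(\lambda+2)+\lambda\left(2+\frac\theta t\right)\le2\theta+4\sqrt m+4.$$

Together with (9), this proves the first inequality of (11). ■
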